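# Computable Learnability of Grammars with Finitely Many Added Exceptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Rowen showed that two properties, MF Distinctness and FD Nesting, characterize the language families that have telltale sets once arbitrary finite sets of exceptions are added, and left open which of these families an algorithm can learn. We answer this question for every computable list of grammars, and give one learning strategy that covers all positive cases. For deterministic context-free grammars, the two properties already characterize computable learnability. For linear context-free grammars they do not, and neither does any other purely combinatorial condition. There, learnability with exceptions is $\Sigma^0_4$-complete. We also prove a precise form of Rowen's conjecture on the Un-Counting Family.

**Keywords:** identifiability in the limit, finite augmentations, telltale sets, computability, context-free grammars

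## 1. Introduction

Since Angluin (1980), it has been known that telltale sets can exist without any algorithm being able to exploit them. Angluin characterized identification in the limit (Gold, 1967) by the enumerability of these sets, and de Jongh and Kanazawa (1996) extended the analysis to computably enumerable languages. For indexed families, mere existence characterizes a weaker kind of success, in which the learner may switch forever among correct unrestricted grammars (Baliga et al., 1999). Beros (2014) proved that identifiability of a computable list of unrestricted grammars is $\Sigma^0_4$-complete.

Rowen (n.d.) recently studied targets made of a rule-governed language and finitely many memorized exceptions, such as idioms or loan words. The main theorem of that paper determines when such targets have telltale sets. It leaves open when they are computably identifiable, and whether a general strategy can learn them.

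To see the difficulty, suppose a learner meets a string that its current grammar does not generate. The string may be an exception. It may instead come from a second grammar, which lacks a few ordinary sentences of the first. Rowen's conditions guarantee that only finitely many sentences are put in doubt, but they do not tell the learner how long those sentences can be.

Our main results are Theorems 10, 11, 15 and 16. Theorem 10 characterizes computable identifiability with exceptions through a bound on that length. Theorem 11 shows that Rowen's conditions supply the bound for deterministic context-free grammars. Theorem 15 shows that they fail to do so for linear grammars, and strengthens both Angluin's separation and Beros's hardness theorem to linear languages closed under augmentation. Theorem 16 shows that Rowen's Un-Counting Family is universal among FD Nested families of finitely distinct infinite languages. Section 7 discusses what remains open.

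## 2. Preliminaries

A *language* is a subset of $\Sigma^*$, for a finite alphabet $\Sigma$. We write $\Sigma^{<n}$ for the strings of length less than $n$, and $\mathcal{FIN}$ for the finite languages. Two languages are *finitely distinct* if their symmetric difference is finite.

The computably enumerable (c.e.) subsets of $\mathbb N=\{0,1,\dots\}$ are $W_0,W_1,\dots$, and $\emptyset'$ is the halting problem. A total function $h$ is *limit computable* if there is a computable approximation $h_t(x)$ that, for each $x$, equals $h(x)$ for all large $t$. This is equivalent to being computable from $\emptyset'$. See Soare (1987) for this and for the arithmetical classes $\Sigma^0_n$ and $\Pi^0_n$.

An unrestricted *grammar* is a program that enumerates a language. A family $\mathcal L=\{L_0,L_1,\dots\}$ is *listed* if a grammar for $L_i$ can be computed from $i$. Repetitions are allowed. The family is *indexed* if a single algorithm decides $w\in L_i$ from $i$ and $w$, as in Angluin (1980).

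A *text* for $L$ is an infinite sequence of strings and pauses whose strings are exactly the members of $L$. Pauses give the empty language a text. They make no other difference, since a learner can replace them by repetitions of the first string seen. The set of strings in a finite sequence $\sigma$ is $\operatorname{cont}(\sigma)$.

A *learner* is an algorithm that maps finite sequences to grammars. It *identifies* a family if, on every text for every member, its outputs are defined and eventually equal one fixed grammar for that member. Rowen instead takes the outputs to be indices in some indexed family, and asks that all but finitely many be correct. We call this identification *in Rowen's sense*. Theorem 10 shows that the two definitions agree for augmentations of indexed families.

A *telltale set* for $L\in\mathcal L$ is a finite $D\subseteq L$ such that no $L'\in\mathcal L$ satisfies $D\subseteq L'\subsetneq L$.

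**Theorem 1 (Angluin, 1980)** *An indexed family of nonempty languages is identifiable if and only if some algorithm, given $i$, enumerates a telltale set for $L_i$.*

The following notions are Rowen's. The *augmentation* of $\mathcal L$ is
$$\mathcal L^+=\{L\cup F\mid L\in\mathcal L,\ F\in\mathcal{FIN}\}.$$
The family $\mathcal L$ is *MF Distinct* if, for $L,L'\in\mathcal L$, finiteness of $L'-L$ implies finiteness of $L-L'$. It is *FD Nested* if each member of $\mathcal L^+$ includes only finitely many members of $\mathcal L$.

**Theorem 2 (Rowen, n.d., Theorem 14)** *For an indexed family $\mathcal L$, every member of $\mathcal L^+$ has a telltale set in $\mathcal L^+$ exactly when $\mathcal L$ is MF Distinct and FD Nested.*

## 3. Bounding Finite Differences

We first merge the two conditions into one quantitative condition. For $\mathcal L=\{L_0,L_1,\dots\}$, put
$$A_{i,n}=L_i\cup\Sigma^{<n}.$$
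Each $A_{i,n}$ belongs to $\mathcal L^+$.

**Definition 3 (Modulus)** *A modulus for $\mathcal L$ is a function $h:\mathbb N^2\to\mathbb N$ such that, for all $i,j,n$,*
$$L_j-L_i\subseteq\Sigma^{<n}\quad\Longrightarrow\quad L_i-L_j\subseteq\Sigma^{<h(i,n)}.$$

The premise is equivalent to $L_j\subseteq A_{i,n}$. Thus a language that adds only short strings to $L_i$ can drop only strings of bounded length.

**Lemma 4** *A family $\{L_0,L_1,\dots\}$ has a modulus if and only if it is MF Distinct and FD Nested.*

**Proof** Assume both properties. Finitely many languages $L_j$ lie inside $A_{i,n}$, and $L_i-L_j$ is finite for each of them. Let $h(i,n)$ exceed the lengths of all strings in these differences.

Conversely, a modulus gives MF Distinctness immediately. If $L_j\subseteq L_i\cup F$ with $F\subseteq\Sigma^{<n}$, then $L_j$ agrees with $L_i$ on all strings of length at least $\max(n,h(i,n))$. Only finitely many languages do so. ■

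**Example 1 (The Un-Counting Family)** Rowen's family $\mathcal U$ consists of the languages
$$U_k=\{a^k\}\cup\{b^m\mid m\ge k\},\qquad k\ge1.$$
If $j\ne k$ and $U_j-U_k\subseteq\Sigma^{<n}$, then $j<n$. Hence $h(k,n)=\max(k+1,n)$ is a modulus.

For unrestricted grammars we need one further property, which every indexed family has.

**Definition 5 (Limit Decidable)** *A listed family is Limit Decidable if there is a limit computable function $d$ such that $d(i)$ is a program deciding membership in $L_i$.*

## 4. Moduli and Identifiability

In this section we extract a modulus from any successful learner, and then build a learner from a modulus.

### 4.1. From Learners to Moduli

Let $\mathcal L$ be listed, and let $M$ identify $\mathcal L^+$ in either sense. Every finite sequence begins a text for a member of $\mathcal L^+$, so $M$ is total.

For ordinary identification, let $g\sim g'$ mean $g=g'$. For Rowen's sense, let it mean that $g$ and $g'$ name the same language. In both cases $\not\sim$ is a c.e. relation. Call $\sigma$ *stable for $A$* if $\operatorname{cont}(\sigma)\subseteq A$ and $M(\sigma\tau)\sim M(\sigma)$ whenever $\operatorname{cont}(\tau)\subseteq A$. The next lemma is the locking-sequence argument of Blum and Blum (1975).

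**Lemma 6** *If $\sigma$ is stable for $A\in\mathcal L^+$, then $M(\sigma)$ names $A$. A sequence $\sigma_{i,n}$ stable for $A_{i,n}$ can be computed from $i,n$ with oracle $\emptyset'$.*

**Proof** For the first claim, extend $\sigma$ to a text for $A$. Some later output is correct, and it is $\sim$-equivalent to $M(\sigma)$.

Suppose $A\in\mathcal L^+$ had no stable sequence. Starting from the empty sequence, alternately append the next item of a fixed text for $A$ and a sequence from $A$ that changes the $\sim$-class of the output. This gives a text for $A$ on which $M$ fails. So stable sequences exist.

Stability for $A_{i,n}$ is the conjunction of a c.e. condition and the negation of a c.e. condition, uniformly in $\sigma,i,n$. The oracle can therefore test sequences until it finds a stable one. ■

**Lemma 7** *The family $\mathcal L$ has a limit computable modulus.*

**Proof** Let $\sigma=\sigma_{i,n}$, and suppose $L_j\subseteq A_{i,n}$. The language $B=L_j\cup\operatorname{cont}(\sigma)$ belongs to $\mathcal L^+$ and lies inside $A_{i,n}$. Hence $\sigma$ is also stable for $B$, and Lemma 6 gives $B=A_{i,n}$. It follows that $L_i-L_j\subseteq\operatorname{cont}(\sigma)$. Take $h(i,n)$ to be the least number exceeding all lengths in $\operatorname{cont}(\sigma)$. ■

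**Lemma 8** *The family $\mathcal L$ is Limit Decidable.*

**Proof** Let $\sigma=\sigma_{i,0}$, which is stable for $L_i$. Given $w$, search for $\tau$ with $\operatorname{cont}(\tau)\subseteq L_i\cup\{w\}$ and $M(\sigma\tau)\not\sim M(\sigma)$.

If $w\in L_i$, there is no such $\tau$. If $w\notin L_i$, there must be one, since otherwise Lemma 6 would make $M(\sigma)$ name both $L_i$ and $L_i\cup\{w\}$. Running this search alongside the enumeration of $L_i$ therefore decides $L_i$. The resulting program is computable from $i$ and $\sigma$. ■

### 4.2. From Moduli to Learners

The strategy has two steps. Using Gold's method of enumeration, find a grammar that generates all sufficiently long data. Then trust that grammar above the length given by the modulus, and memorize the data below it.

**Lemma 9** *If a listed family $\mathcal L$ is Limit Decidable and has a limit computable modulus, then $\mathcal L^+$ is identifiable.*

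**Proof** Let $d_t$ and $h_t$ approximate $d$ and $h$. Increasing a modulus preserves its defining property, so assume $h_t(i,n)\ge n$.

Fix a computable enumeration of all triples $(i,n,s)$, which we call *candidates*. Let $S_t$ be the set of strings seen by time $t$. A candidate is *refuted* at time $t$ if either of the following holds:

1. For some $s'$ with $s\le s'\le t$, we have $d_{s'}(i)\ne d_s(i)$ or $h_{s'}(i,n)\ne h_s(i,n)$.
2. The program $d_s(i)$ rejects, within $t$ steps, some $w\in S_t$ with $|w|\ge n$.

Refutation is decidable and permanent. Some candidate is unrefuted at time $t$, namely $(0,n,t)$ for large $n$. The learner takes the first unrefuted candidate $(i,n,s)$, sets $m=h_s(i,n)$, and outputs a grammar for
$$H_t=(L_i-\Sigma^{<m})\cup(S_t\cap\Sigma^{<m}).$$
This grammar is chosen to depend only on $i$, $m$ and $S_t\cap\Sigma^{<m}$.

Let the target be $A=L_j\cup F$. A candidate is never refuted exactly when both approximations have settled by stage $s$ and $A-L_i\subseteq\Sigma^{<n}$. Such candidates exist: take $i=j$, then $n$ large, then $s$ large. The learner therefore settles on the first of them, say $(i,n,s)$, with $m=h(i,n)$.

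Now $L_j-L_i\subseteq A-L_i\subseteq\Sigma^{<n}$, so the modulus gives
$$L_i-A\subseteq L_i-L_j\subseteq\Sigma^{<m}.$$
Since $m\ge n$, the languages $A$ and $L_i$ agree outside $\Sigma^{<m}$. Once all of $A\cap\Sigma^{<m}$ has appeared, the output is constant and correct. ■

Together, the lemmas give the characterization.

**Theorem 10** *For a listed family $\mathcal L$, the augmentation $\mathcal L^+$ is identifiable if and only if $\mathcal L$ is Limit Decidable and has a limit computable modulus.*

*For an indexed family $\mathcal L$, the following are equivalent:*

1. *$\mathcal L$ has a limit computable modulus.*
2. *$\mathcal L^+$ is identifiable.*
3. *$\mathcal L^+$ is identifiable in Rowen's sense.*
4. *Some algorithm converges, on every text for every $A\in\mathcal L^+$, to a pair $(j,F)$ with $F$ finite and $A=L_j\cup F$.*

**Proof** The first assertion follows from Lemmas 7, 8 and 9. In the indexed case, (4) implies (2) and (3), and each of these implies (1) by Lemma 7.

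Assume (1), and run the learner of Lemma 9. Its hypotheses $H_t$ are now uniformly decidable. Among the first $t$ pairs $(j,F)$, output the first for which $L_j\cup F$ agrees with $H_t$ on $\Sigma^{<t}$, or a default pair if there is none. Eventually $H_t=A$, and every pair before the first correct one fails the test. This proves (4). ■

Limit Decidability cannot be omitted. A family consisting of one undecidable c.e. language has modulus $0$, but its augmentation is unidentifiable. This special case is classical (see Jain et al., 1999), and Lemma 8 is a uniform version of its proof.

## 5. Deterministic and Linear Grammars

For indexed families, Lemma 4 and Theorem 10 reduce the gap between Rowen's theorem and computable identifiability to one question: if a modulus exists, must a limit computable one exist? The answer changes within the context-free languages.

### 5.1. Deterministic Grammars

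Angluin (1980) showed that the existence of telltale sets suffices when inclusion is decidable. That result does not cover deterministic pushdown automata, whose inclusion problem is undecidable (Hopcroft and Ullman, 1979). For augmentations, however, it is enough to decide equivalence.

**Theorem 11** *Let $\mathcal L$ be an indexed family for which $L_i\cup F=L_j\cup G$ is decidable from $i,j$ and finite sets $F,G$. Then $\mathcal L^+$ is identifiable if and only if $\mathcal L$ is MF Distinct and FD Nested.*

*In particular, this holds for every computable list of deterministic pushdown automata, and the learner can be computed from a program for the list.*

**Proof** Necessity follows from Lemmas 7 and 4. For sufficiency, consider the uniformly c.e. sets
$$J_{i,n}=\{j\mid L_j\cup G=A_{i,n}\text{ for some }G\in\mathcal{FIN}\}.$$
If $L_j\subseteq A_{i,n}$, then $A_{i,n}-L_j$ is finite by MF Distinctness. So $J_{i,n}$ is exactly the set of $j$ with $L_j\subseteq A_{i,n}$.

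The sets $D_{i,n}=\bigcup_{j\in J_{i,n}}(L_i-L_j)$ are uniformly c.e., and they are finite by Lemma 4. Let $h_t(i,n)$ be the least number exceeding the lengths of all strings enumerated into $D_{i,n}$ in $t$ steps. These values converge to a modulus, so Lemma 9 supplies a learner.

Deterministic context-free languages are effectively closed under union with finite sets, and equivalence of deterministic pushdown automata is decidable (Sénizergues, 2001). For such automata, every step above is uniform in the list. ■

### 5.2. Linear Grammars

A context-free grammar is *linear* if each right-hand side has at most one nonterminal. We use the standard encoding of computations as strings (Hartmanis, 1967; Baker and Book, 1974; Hopcroft and Ullman, 1979). For a deterministic Turing machine, it gives an alphabet $\Gamma$ and a set $V\subseteq\Gamma^*$ with the following properties:

- $V$ consists of one string for each accepted input $u$. That string begins with $\triangleright u$, where $\triangleright$ denotes the initial state.
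- $\Gamma^*-V$ is linear, and is also a union of two deterministic context-free languages.

The encoding lists successive configurations, reversing every second one. A linear grammar can generate the strings with a faulty step, and two deterministic automata can check the odd and even steps separately.

Fix a machine accepting exactly the inputs $1^e01^n01^m$ with $|W_e|>n$, where $m$ is arbitrary. Put
$$V_{e,n}=V\cap{\triangleright}1^e01^n0\,\Gamma^*.$$
These sets are uniformly decidable and pairwise disjoint. The set $V_{e,n}$ is infinite if $n<|W_e|$, and empty otherwise.

**Example 2 (The Receding Family)** Form $\Sigma$ by adding new letters $\mathtt c,\mathtt l,\mathtt r,\mathtt p,\mathtt q,\mathtt z$ to $\Gamma$. Define
$$
\begin{aligned}
T_e&=\{\mathtt p\}\cup\{\mathtt c^k\mid k\ge1\}\cup\mathtt l\Big(\Gamma^*-\bigcup_{m}V_{e,m}\Big)\cup\mathtt r\,\Gamma^*,\\
B_{e,n}&=\{\mathtt q\}\cup\{\mathtt c^k\mid k>n\}\cup\mathtt l\Big(\Gamma^*-\bigcup_{m<n}V_{e,m}\Big)\cup\mathtt r\,(\Gamma^*-V_{e,n}).
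\end{aligned}
$$
For a total computable $f$, the family $\mathcal R_f$ has one *block* for each $x\in\mathbb N$. This block consists of $\mathtt z^xT_{f(x)}$ and the languages $\mathtt z^xB_{f(x),n}$ for all $n\in\mathbb N$ with $n\le|W_{f(x)}|$.

The condition on $n$ is c.e., so we can list the family by enumerating its parameters. Every member has the form
$$\mathtt z^x\big(\{\mathtt l,\mathtt r\}(\Gamma^*-V)\cup R\big),$$
where a finite automaton for $R$ is computable from the parameters. Thus $\mathcal R_f$ is an indexed family given by a computable list of linear grammars, uniformly in a program for $f$. Each member is also a union of two deterministic context-free languages.

**Lemma 12** *Suppose $L\ne L'$ belong to $\mathcal R_f$ and $L'-L$ is finite. Then $\{L,L'\}=\{\mathtt z^xT_e,\mathtt z^xB_{e,\kappa}\}$ for some $x$, where $e=f(x)$ and $\kappa=|W_e|$ is finite. Whenever $\kappa=|W_e|$ is finite,*
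$$B_{e,\kappa}-T_e=\{\mathtt q\},\qquad T_e-B_{e,\kappa}=\{\mathtt p\}\cup\{\mathtt c^k\mid1\le k\le\kappa\}.$$

**Proof** Languages in different blocks are infinite and disjoint. Within a block, let $n<|W_e|$, and let $Y$ be either $T_e$ or $B_{e,n'}$ with $n'>n$. Then
$$\mathtt lV_{e,n}\subseteq B_{e,n}-Y,\qquad \mathtt rV_{e,n}\subseteq Y-B_{e,n},$$
so both differences are infinite. Only the stated pair remains. Its differences follow from $V_{e,m}=\emptyset$ for $m\ge\kappa$. ■

These families are easy to learn as long as the number of exceptions is bounded.

**Lemma 13** *For every total computable $f$:*

1. *$\mathcal R_f$ is MF Distinct and FD Nested, and each member is finitely distinct from at most one other member.*
2. *$\mathcal R_f$ can be identified by a learner that waits and then makes a single guess.*
3. *For each $k$, the family $\{L\cup F\mid L\in\mathcal R_f,\ |F|\le k\}$ is identifiable.*

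**Proof** (1) This follows from Lemma 12, which shows in particular that $L\cup F$ includes at most two members of $\mathcal R_f$.

(2) On seeing $\mathtt z^x\mathtt p$, guess $\mathtt z^xT_{f(x)}$. Guess $\mathtt z^xB_{f(x),n}$ on seeing $\mathtt z^x\mathtt q$, the string $\mathtt z^x\mathtt c^{n+1}$, and a member of $\mathtt z^x\mathtt rV_{f(x),m}$ for every $m<n$.

A target $\mathtt z^xT_{f(x)}$ triggers only the first rule. A target $\mathtt z^xB_{f(x),n_0}$ triggers only the second. For that target, the string $\mathtt z^x\mathtt c^{n+1}$ forces $n\ge n_0$, and the last requirement forces $n\le n_0$. All strings required for $n=n_0$ eventually appear.

(3) Let $A=L\cup F$, with $L$ in block $x$ and $|F|\le k$. We claim that the computable finite set
$$D=F\cup\big(A\cap\mathtt z^x\{\mathtt p,\mathtt q,\mathtt c,\dots,\mathtt c^k\}\big)$$
is a telltale set. Suppose $D\subseteq L'\cup F'\subseteq A$, with $L'\in\mathcal R_f$ and $|F'|\le k$. It suffices to show $L-L'\subseteq D$, for then $L'\cup F'=A$.

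By Lemma 12, $L-L'$ is empty, or is $\{\mathtt z^x\mathtt q\}$, or is $\mathtt z^x\{\mathtt p,\mathtt c,\dots,\mathtt c^\kappa\}$. Inclusion in $D$ can fail only in the last case, with $\kappa>k$. But then $F'$ contains the $k+1$ strings of $\mathtt z^x\{\mathtt p,\mathtt c,\dots,\mathtt c^k\}$, which is impossible. Theorem 1 now applies. ■

With unboundedly many exceptions, identifiability depends on the set
$$S_f=\{x\mid W_{f(x)}\text{ is finite}\}.$$
Deciding finiteness from a bound on a telltale set is a familiar device; see Beros (2014, Example 1.8). Example 2 makes it available for linear grammars while preserving MF Distinctness.

**Lemma 14** *$\mathcal R_f^+$ is identifiable if and only if $S_f$ is computable from $\emptyset'$.*

**Proof** We use Theorem 10 in both directions. Suppose $h$ is a limit computable modulus. Given $x$, find an index $i$ of $\mathtt z^xT_{f(x)}$, and put $m=h(i,x+2)$. If $\kappa=|W_{f(x)}|$ is finite, the differences in Lemma 12 give $\kappa<m$. So $x\in S_f$ exactly when $|W_{f(x)}|<m$, which $\emptyset'$ can decide.

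Conversely, suppose $\emptyset'$ decides $S_f$. For $x\in S_f$ it can also compute $\kappa=|W_{f(x)}|$. For $L_i$ in block $x$, put $h(i,n)=x+\kappa+2$ if $x\in S_f$, and $h(i,n)=0$ otherwise. By Lemma 12, this is a modulus. ■

The same proof shows that Theorem 10 cannot demand a computable modulus. Let $|W_{f(x)}|$ be the running time of the $x$th machine on empty input if it halts, and $0$ otherwise. Then $\mathcal R_f^+$ is identifiable, but every modulus bounds halting times.

**Theorem 15** *Let $I$ be the set of programs that compute a list of linear grammars over $\Sigma$ whose family has an identifiable augmentation.*

1. *Some computable list of linear grammars has all the properties in Lemma 13, although its augmentation is unidentifiable.*
2. *This family can be chosen so that a permutation of $\Sigma^*$ carries it onto a family listed by a program in $I$. Hence no condition invariant under renaming strings characterizes identifiability of augmentations.*
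3. *$I$ is $\Sigma^0_4$-complete, and hardness holds already for families with the properties in Lemma 13.*
4. *No algorithm produces, from each program in $I$, a learner for the corresponding augmentation.*

**Proof** (1) Let $f(\langle e,y\rangle)=e$, for a computable bijective pairing. The set $\{e\mid W_e\text{ is finite}\}$ is $\Sigma^0_2$-complete (Soare, 1987), so $S_f$ is not computable from $\emptyset'$. Apply Lemmas 13 and 14.

(2) Choose a computable $g$ with $W_{g(\langle0,y\rangle)}=\mathbb N$ and $|W_{g(\langle k+1,y\rangle)}|=k$. Then $S_g$ is computable, so $\mathcal R_g^+$ is identifiable.

For both $f$ and $g$, each size in $\mathbb N\cup\{\infty\}$ occurs infinitely often. Choose a permutation $\rho$ of $\mathbb N$ with $|W_{f(x)}|=|W_{g(\rho(x))}|$. For each $x$, choose a permutation $\theta_x$ of $\Gamma^*$ taking $V_{f(x),n}$ onto $V_{g(\rho(x)),n}$ for every $n$. This is possible because corresponding sets have equal sizes, and on each side the sets are disjoint and leave infinitely many strings uncovered.

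For $w\in\Gamma^*$, send $\mathtt z^x\mathtt lw$ to $\mathtt z^{\rho(x)}\mathtt l\theta_x(w)$, and likewise with $\mathtt r$. For every other $v$ not beginning with $\mathtt z$, send $\mathtt z^xv$ to $\mathtt z^{\rho(x)}v$. This permutation carries $\mathcal R_f$ onto $\mathcal R_g$.

(3) Let $Q(p,u)$ say that $p$ computes a list of linear grammars and that the oracle program $u$ computes a modulus for it from $\emptyset'$. The requirement on $p$ is $\Pi^0_2$. The statement that $u$ outputs $m$ on $(i,n)$ is $\Sigma^0_2$, so totality of $u$ is $\Pi^0_3$. Both inclusions in Definition 3 are $\Pi^0_1$, so correctness of all outputs is $\Pi^0_2$. Hence $Q$ is $\Pi^0_3$. By Theorem 10, $p\in I$ exactly when $\exists u\,Q(p,u)$, so $I$ is $\Sigma^0_4$.

For hardness, let $W_y^{\emptyset'}$ be the $y$th set c.e. in $\emptyset'$. The set of $y$ for which $W_y^{\emptyset'}$ is computable from $\emptyset'$ is $\Sigma^0_4$-complete. This is the relativization of the $\Sigma^0_3$-completeness of $\{y\mid W_y\text{ is computable}\}$ (Soare, 1987, Chapter IV). The relation $x\in W_y^{\emptyset'}$ is $\Sigma^0_2$, so there is a function $f_y(x)$, computable in both arguments, with $S_{f_y}=W_y^{\emptyset'}$. By Lemma 14, mapping $y$ to a program for $\mathcal R_{f_y}$ is the required reduction.

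(4) Suppose there were such an algorithm. From $p$, compute an oracle program $u(p)$ that runs the algorithm on $p$ and applies the constructions of Lemmas 6 and 7 to the result. If $p\in I$, then $Q(p,u(p))$ holds. The converse follows from Theorem 10. Thus $I$ would be $\Pi^0_3$, contradicting (3). ■

## 6. Universality of the Un-Counting Family

Rowen's construction of telltale sets treats finitely distinct languages whose common intersection is cofinite in each of them, called an *Exceptional Core*. Rowen conjectured informally that $\mathcal U$ represents the structure of the remaining cases. We make this precise by showing that, after renaming strings and adding one fixed string, they all lie inside $\mathcal U^+$.

**Theorem 16** *Let $\mathcal L=\{L_0,L_1,\dots\}$ consist of infinite, pairwise finitely distinct languages. Then $\mathcal L$ is FD Nested if and only if there are an injection $\pi:\Sigma^*\to\{a,b\}^*$ and $k\ge1$ such that*
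$$\pi(L)\cup\{a^k\}\in\mathcal U^+\qquad\text{for every }L\in\mathcal L.$$
*If $\mathcal L$ is indexed, then $\mathcal L^+$ is identifiable if and only if such an injection exists and can be chosen limit computable.*

**Proof** The family is MF Distinct. By Lemma 4 and Theorem 10, it suffices to convert moduli into injections and back, preserving limit computability when $\mathcal L$ is indexed. Write $b^+=\{b^m\mid m\ge1\}$.

Given a modulus $h$, put $g(n)=1+|\Sigma^{<h(0,n)}|$ and $k=g(0)$. List $L_0$ as $v_1,v_2,\dots$ in length-lexicographic order. If $L\in\mathcal L$ and $L-L_0\subseteq\Sigma^{<n}$, then $L$ contains $v_m$ for all $m\ge g(n)$.

Set $\pi(v_m)=b^m$. Take the strings $w\notin L_0$ in the same order, and set $\pi(w)=a^r$ for the least unused $r\ge g(|w|+1)$. If $L\subseteq L_0$, then $\pi(L)\cup\{a^k\}$ includes $U_k$. Otherwise, let $w$ be a longest string in $L-L_0$, with $\pi(w)=a^r$. Then $\pi(L)$ includes $U_r$. In both cases $\pi(L)-b^+$ is finite, so $\pi(L)\cup\{a^k\}\in\mathcal U^+$. For indexed $\mathcal L$, this injection is computable from $h$.

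Conversely, suppose $\pi$ and $k$ are given. The set
$$X_{i,n}=\{w\in A_{i,n}\mid\pi(w)\notin b^+\}$$
is finite. Let $r$ be the maximum of $k$ and the lengths of the strings in $\pi(X_{i,n})$. Suppose $L_j\subseteq A_{i,n}$. The language $\pi(L_j)\cup\{a^k\}$ includes some $U_s$. Then $a^s\in\pi(X_{i,n})\cup\{a^k\}$, so $s\le r$. Consequently,
$$L_i-L_j\subseteq X_{i,n}\cup\pi^{-1}\{b^m\mid1\le m<r\}.$$
The right side is finite and independent of $j$. A strict bound on its lengths defines a modulus.

If $\mathcal L$ is indexed and $\pi$ is limit computable, $\emptyset'$ can compute this bound. It can find the finite set $L_i-L_0$. It can then find $X_{i,n}$ inside $X_{0,0}\cup(L_i-L_0)\cup\Sigma^{<n}$, where $X_{0,0}$ is a fixed finite set. Finally, only finitely many strings $b^m$ lie outside the range of $\pi$. These can be stored in a fixed table, and the other preimages found by search. ■

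The two assertions of Theorem 16 describe different classes, as our last example shows.

**Example 3 (The Delayed Un-Counting Family)** For $n\le|W_e|$, let $L_{e,n}$ consist of $a^ec$, all $b^m$ with $m>n$, and at most one further string. That string is $a^eca^nca^t$, present exactly when the $(n+1)$st element of $W_e$ appears at stage $t$. These languages form an indexed family, and each is finitely distinct from $b^+$.

If $L_{e,n}\subseteq b^+\cup F$, then $a^ec\in F$, and either $n=|W_e|$ or the further string lies in $F$. For finite $F$ this leaves finitely many pairs $(e,n)$, so the family is FD Nested.

If $\kappa=|W_e|$ is finite, then $L_{e,\kappa}\subseteq L_{e,0}$. Any modulus therefore satisfies $\kappa\le h(i,0)$, where $i$ is an index of $L_{e,0}$. As in Lemma 14, no modulus is limit computable, and the augmentation is unidentifiable.

## 7. Discussion

Theorem 10 settles computable identifiability with finite augmentations for all listed families. Theorems 11 and 15 show where Rowen's conditions suffice and where they fail, and Theorem 16 describes the finitely distinct case, with or without an Exceptional Core.

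### 7.1. Structure vs. Computation

The unidentifiable family in Theorem 15 has very simple finite differences. Its classes of finitely distinct languages have at most two members, so all have Exceptional Cores. It is also learnable under every fixed bound on the number of exceptions. The only obstacle is finding the length below which the learner must memorize.

The strategy of Lemma 9 succeeds whenever any learner does, provided it is given suitable approximations. By Theorem 15(4), for linear grammars this extra information cannot be computed from the list itself.

### 7.2. Applications to Grammar Formalisms

For a computable list of finite automata or deterministic pushdown automata, proving MF Distinctness and FD Nesting is enough to obtain a learning algorithm. Its output can be a base grammar together with an explicit list of exceptions. This guarantee is lost as soon as languages may be unions of two deterministic context-free languages.

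### 7.3. Further Theoretical Work

We give no bounds on running time or on the amount of data required, and we do not treat families that lack a computable list of grammars. We also leave open whether the conclusion of Theorem 11 holds for unambiguous context-free grammars. By that theorem, a counterexample would show that their equivalence problem is undecidable.
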